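# Excess-Limiting Reductions from Cost-Sensitive to Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduction between learning tasks is informative only if its subproblems can be solved as well as the analysis demands. The standard analyses of cost-sensitive classification demand small binary error, or small regret against the Bayes classifier. We ask only that the binary classifiers come within $\epsilon$ of the answers given by a benchmark, which may be any predictor. We present a reduction whose cost then exceeds the benchmark's by at most $2\epsilon$ times the expected *largest* cost, plus an arbitrarily small slack. The constant 2 is optimal. With $r$ labels and a budget of $n$ binary predictions per example (at least a fixed polynomial), the optimal factor is $\Theta(1+\sqrt{r/\log n})$. For ordinary regret, we attain the factor 2 in polynomial time, where the filter tree has the factor $r/2$.

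## 1 Introduction

A cost-sensitive example consists of features $x$ and a vector $k$ of costs, one for each of $r$ labels. Beygelzimer, Dani, Hayes, Langford and Zadrozny [3] reduced this task to binary classification. By their main theorem, binary error rate $\epsilon$ gives expected cost at most $2\epsilon\,E\sum_i k_i$.

This guarantee has two weaknesses. The sum grows with the number of labels. Also, the binary problems may be hard even when the original problem is easy, an issue that [3] leaves open. Later regret bounds discount the noise in the binary problems, but they still depend on $r$ and still require the learner to approach the Bayes classifier.

This paper addresses both weaknesses.

1. We measure each binary classifier by its *excess* error over an arbitrary benchmark, and show that excess $\epsilon$ gives excess cost at most $2\epsilon\,E\max_i k_i+\eta$, for any chosen $\eta>0$. This single statement contains an error bound, a regret bound, and a bound relative to any hypothesis class.
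2. That reduction takes time exponential in $r$. We give faster versions and prove that their tradeoff between accuracy and number of predictions is optimal up to constants.
3. When the binary classifiers have small regret in the usual sense, we obtain the full bound of item 1 in polynomial time.
4. We show that the constant 2 is optimal. We also show that the weighted all-pairs reduction and the filter tree can have cost nearly $1/2$ when the benchmark has cost zero and every binary excess is zero.

Our reductions assume bounded costs, predict randomly, make adaptive calls, and incur the slack $\eta$. Section 6 shows that the last two are unavoidable for guarantees against arbitrary benchmarks.

## 2 Prior Work

After [3], Langford and Beygelzimer [17] bounded cost-sensitive regret by $4\sqrt{\epsilon\,E\sum_i k_i}$, where $\epsilon$ is the binary regret. The filter tree of Beygelzimer, Langford and Ravikumar [5] gives $r\epsilon/2$ for costs in $[0,1]$. This is the best published worst-case linear bound that we know of. For plain multiclass classification, [5] also gives a constant ratio and an asymptotic lower bound of 2. The survey [4] notes that reductions may create problems the base learner cannot represent, and asks for a theory of this.

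Our basic argument comes from outcome indistinguishability [9, 19], and specifically from Gopalan, Hu, Kim, Reingold and Wieder [11]. They show that the best response to simulated outcomes competes with a class of predictors if suitable tests cannot tell simulated outcomes from real ones. See [10, 14] for multiclass versions. We therefore do not claim as new the idea that a binary learner can be used to compete with a class. Multiplicative updates driven by a real-versus-simulated classifier also appear in boosted density estimation [8, 12], where [8] leaves efficient sampling open. Our contributions are the optimal transfer bound, its exact dependence (up to constants) on the number of predictions, and the polynomial-time implementation. Other borrowed tools are credited where they are used.

## 3 The Excess-Limiting Reduction Model

### 3.1 Basic Definitions

A problem is a distribution $D$ over pairs $(x,k)$ with $k\in[0,1]^r$ and $r\ge2$. As in [3], we shift costs so that $\min_i k_i=0$. All error rates refer to $D$ and the distributions it induces, and nothing is assumed about the training set.

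**Definition 1.** A *benchmark* is a random label $y$, jointly distributed with $(x,k)$. A *question* is a vector $q\in[0,1]^r$. The benchmark answers $q$ with 1 with probability $q_y$, and with 0 otherwise.

Our algorithms use only $q\in\{0,1\}^r$, which asks whether $y$ lies in a given set.

Call $t$ of a reduction turns $(x,k)$ into importance weighted binary examples whose features include $x$ and a question. The oracle returns an arbitrary classifier $h_t$. Let $W_t$ be the expected total importance. Let $L_t$ and $L_t^y$ be the expected importance of the mistakes of $h_t$ and of the benchmark.

**Definition 2.** The *excess* of $h_t$ is $\epsilon_t=(L_t-L_t^y)/W_t$, or 0 if $W_t=0$. Its *regret* is defined in the same way, with the best binary classifier in place of the benchmark.

After rejection sampling on the importances [21], both quantities are differences of ordinary error rates. We can now state the core theorem, which is proved in Sections 4 and 6.

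**Theorem 1.** *Let $\epsilon\in[0,1/2]$ and $\eta\in(0,1)$.*

Upper bound: *There is a reduction making $O(r/\eta^2)$ calls such that, for every $D$ and every benchmark $y$, if all classifiers have excess at most $\epsilon$, then the output $f$ satisfies*
$$E\,k_{f(x)}\le E\,k_y+2\epsilon\,E\max_i k_i+\eta. \tag{1}$$

Lower bound: *For every reduction there are a problem with $\max_i k_i=1$, a benchmark, and classifiers of excess at most $\epsilon$, such that $E\,k_{f(x)}\ge E\,k_y+2\epsilon(1-1/r)$.*

Three choices of benchmark explain the statement.

- Take $y\in\arg\min_i k_i$. Excess is at most error rate, so (1) gives the theorem of [3] with the sum replaced by a maximum, up to $\eta$.
- Take $y=\pi(x)$ for the Bayes predictor $\pi$. Since $(x,q)\mapsto q_{\pi(x)}$ is a binary classifier, excess is at most regret, and (1) is a regret bound.
- Take $y=\pi(x)$ for the best $\pi$ in a class $\Pi$. The oracle then needs to compete only with the classifiers $q_{\pi(x)}$, $\pi\in\Pi$, however far these are from Bayes optimal.

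### 3.2 Reductions

For lower bounds we must say what a reduction may do. Its binary features are triples $(x,q,u)$, where $u$ is an arbitrary tag. Any fixed rule for converting a benchmark label into binary predictions can be written in this form.

The examples of call $t$ may depend on $k$, on the reduction's coins, and on the entire functions $h_s(x,\cdot,\cdot)$ for $s<t$. To predict, the reduction adaptively reads values $h_t(x,q,u)$ and outputs a label. It has no other access to $x$, but its rules may be chosen with full knowledge of $D$. Parallel calls can be merged using the tag, so the number of calls $T$ counts rounds of adaptivity.

### 3.3 Metrics of Success

A reduction has *ratio* $C$ and *slack* $\eta$ if, for all problems, benchmarks and $\epsilon\ge0$, excess at most $\epsilon$ on every call implies $E\,k_{f(x)}-E\,k_y\le C\epsilon+\eta$. We write $n$ for the maximum number of binary predictions used on a test example. Classifier evaluations, arithmetic operations and uniform random draws take unit time.

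## 4 Reduction from Cost-Sensitive Classification to Binary Classification

The reduction is parametrized by a code for cost vectors. We prove the following guarantees, where $\log_2r\le B\le r$.

| Code | Excess cost | Predictions | #Calls |
|---|---|---|---|
| Level sets | $2\epsilon E\max_i k_i+\eta$ | $O(2^r r/\eta^2)$ | $O(r/\eta^2)$ |
| $B$ blocks | $2\epsilon E\min\{\sum_i k_i,\sqrt{3\lceil r/B\rceil}\}+\eta$ | $O(2^B r^3/\eta^2)$ | $O(r/\eta^2)$ |

### 4.1 The Algorithm

A *code of width $\rho$* is a set $Q\subseteq\{0,1\}^r$ together with a map $k\mapsto z(k)\in[0,\infty)^Q$ such that

- $k-\sum_q z_q(k)\,q$ has all coordinates equal, and
- $|z(k)|:=\sum_q z_q(k)\le\rho$.

Let $N=|Q|$, fix a parameter $\kappa\in[0,1/2]$, and put
$$T=\lceil 2\rho^2\ln(N+1)/\eta^2\rceil,\qquad \beta=\sqrt{2\ln(N+1)/T}.$$
For each $x$, the reduction maintains a simulated encoding $\lambda_t$, and it trains a classifier to distinguish this from the real encoding. Round $t=1,\dots,T$ has three steps.

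1. Set
$$\lambda_t(q)=\frac{\rho\,\exp(\beta\sum_{s<t}g_s(q))}{1+\sum_{q'\in Q}\exp(\beta\sum_{s<t}g_s(q'))},\qquad f_t(x)\in\arg\min_i\sum_q\lambda_t(q)\,q_i .$$
2. Train $h_t$ on the examples $((x,q),0)$ with importance $z_q(k)$ and $((x,q),1)$ with importance $\lambda_t(q)$, for all $q\in Q$.
3. Set $g_t(q)=q_{f_t(x)}-h_t(x,q)-\kappa$.

The output $f$ predicts $f_t(x)$ for a uniformly random $t$. Steps 1 and 3 do not use $k$, so they can be replayed on a test example with at most $TN$ predictions.

**Theorem 2.** *(Excess limitation) For every $D$, every benchmark and all classifiers,*
$$E\,k_{f(x)}-E\,k_y\le 2\kappa\,E|z(k)|+\frac1T\sum_t(\epsilon_t-\kappa)W_t+\eta .$$
*In particular, if all $\epsilon_t\le\kappa$, the excess cost is at most $2\kappa E|z(k)|+\eta$. With $\kappa=0$, the reduction has ratio $2\rho$ and slack $\eta$.*

The choice $\kappa=0$ requires no knowledge of $\epsilon$. It also uses only the weighted average $\sum_t\epsilon_tW_t/\sum_tW_t$, which is the form of average used for the filter tree.

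The proof rests on an identity.

**Lemma 1.** *Let $z=z(k)$, $\lambda\in[0,\infty)^Q$ and $h:Q\to\{0,1\}$, and let $j,y$ be labels. Put $g(q)=q_j-h(q)-\kappa$ and $\Delta=\sum_q(z_q-\lambda(q))(h(q)-q_y)$. Then*
$$k_j-k_y=2\kappa|z|+\big[\Delta-\kappa(|z|+|\lambda|)\big]+\langle z-\lambda,g\rangle+\sum_q\lambda(q)(q_j-q_y). \tag{2}$$

*Proof (of Lemma 1).* By the definition of a code, $k_j-k_y=\sum_qz_q(q_j-q_y)$. Write $z=(z-\lambda)+\lambda$. The part with $\lambda$ is the last term of (2). In the other part, substitute $q_j-q_y=(h(q)-q_y)+g(q)+\kappa$. This gives $\Delta+\langle z-\lambda,g\rangle+\kappa(|z|-|\lambda|)$, which equals the remaining terms. ∎

*Proof (of Theorem 2).* Fix $(x,k,y)$ and apply (2) in round $t$ with $j=f_t(x)$. The last term is nonpositive by the choice of $f_t$.

The mistakes of $h_t$ have importance $\sum_q[z_qh_t(x,q)+\lambda_t(q)(1-h_t(x,q))]$. The same formula with $q_y$ in place of $h_t(x,q)$ holds for the benchmark, so the difference is $\Delta$. The total importance is $|z|+|\lambda_t|\le2\rho$. Hence the bracket in (2) has expectation $(\epsilon_t-\kappa)W_t$, and $W_t\le2\rho$.

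For the third term, add an expert with constant payoff 0. Then $\lambda_t/\rho$ is the restriction to $Q$ of the exponential weights distribution on $N+1$ experts, and $z/\rho$ is the restriction of a fixed distribution. All payoffs lie in $[-1-\kappa,1-\kappa]$. For any sequence of payoffs in an interval of length 2, exponential weights has regret at most $\ln(N+1)/\beta+\beta T/2$ [7, Theorem 2.2]. Therefore
$$\frac1T\sum_t\langle z-\lambda_t,g_t\rangle\le\rho\sqrt{2\ln(N+1)/T}\le\eta .$$
Average (2) over $t$ and take expectations. ∎

### 4.2 Examples of Codes

**The level set code.** Let $Q=\{0,1\}^r\setminus\{0\}$. Draw $\theta$ uniformly from $[0,1)$, define $q^*_i=I(k_i>\theta)$, and set $z_q(k)=\Pr(q^*=q)$. Then $\sum_qz_qq=k$ and $|z(k)|=\max_ik_i$. Thus $\rho=1$ and $T=O(r/\eta^2)$. Theorem 2 with $\kappa=\epsilon$ proves the upper bound of Theorem 1.

If the cost vectors come from a known finite set $K$, such as the rows of a cost matrix, then at most $r|K|$ questions are needed. The running time is then polynomial in $r$, $|K|$ and $1/\eta$.

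**The block code.** Split the labels into $B$ blocks $G_1,\dots,G_B$, each of size at most $m=\lceil r/B\rceil$. In each block we use an expansion with uniformly small coefficients, as in Kashin representations [18]. We obtain it by the fourth moment method [2].

**Proposition 1.** *There is a code with $N=O(r^22^B)$, computable in time polynomial in $r$ and $2^B$, such that*
$$|z(k)|\le\min\Big\{\sum_ik_i,\ \ 2\sqrt3\max_l\|k_{G_l}\|_2,\ \ \sqrt{3m}\Big\}.$$

*Proof.* Let $\sigma$ be uniform on a family of $O(m^2)$ vectors in $\{-1,1\}^m$ with unbiased, 4-wise independent coordinates. Such families are constructed in [1]. For $u\in\mathbb R^m$ we have $E\langle\sigma,u\rangle^2=\|u\|_2^2$ and $E\langle\sigma,u\rangle^4\le3\|u\|_2^4$. Hölder's inequality gives $E|\langle\sigma,u\rangle|\ge\|u\|_2/\sqrt3$. The left side is the support function of the compact convex set $\{E[a(\sigma)\sigma]:|a|\le1\}$. This set therefore contains the Euclidean ball of radius $1/\sqrt3$.

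Let $v=k-c\mathbf 1$ with $c\in\{0,1/2\}$, and pad each block of $v$ with zeros to length $m$. Put $R=\sqrt3\max_l\|v_{G_l}\|_2$. Linear programming finds functions $a_l$ with $|a_l|\le1$ and $v_{G_l}=R\,E[a_l(\sigma)\sigma]$.

Given $\sigma$, draw signs $s_1,\dots,s_B$ with means $a_1(\sigma),\dots,a_B(\sigma)$. Let $q$ equal $(\mathbf 1+s_l\sigma)/2$ on block $l$, with the padding deleted. Then $v=2R\,Eq-R\mathbf 1$, so $2R$ times the law of $q$ is an encoding of $k$.

The choices $c=0$ and $c=1/2$ give the second and third bounds. For the first, add the unit vectors to $Q$ and write $k=\sum_ik_ie_i$. Use the lightest of the three encodings. ∎

For $B\ge\log_2r$ we have $\rho^2\ln(N+1)=O(mB)=O(r)$, which gives the second row of the table. Taking $B=\lceil\log_2r\rceil$ yields a polynomial-time reduction with ratio $O(\sqrt{r/\log r})$.

## 5 Ratio Two in Polynomial Time

The level set code is slow because $\lambda_t$ has exponentially large support. Here we let the oracle learn to sample from it. This takes *auxiliary* calls, which are measured by regret and so fall outside Section 3.2. They need only be slightly better than guessing.

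**Theorem 3.** *For $\eta\in(0,1)$ and $\kappa\in[0,1/2]$, there is a reduction whose number of calls and time per example are polynomial in $r/\eta$, with the following property. Suppose that every auxiliary call has regret at most $(1-\eta)/2$, and that every other call has excess at most $\epsilon\in[0,1/2]$. If $\kappa=\epsilon$, then (1) holds. If $\kappa=0$, then $E\,k_{f(x)}\le E\,k_y+2\epsilon+\eta$.*

Both conclusions are trivial when $\epsilon>(1-\eta)/2$. Consequently, **if every call has regret at most $\epsilon$, then cost-sensitive regret at most $2\epsilon E\max_ik_i+\eta$ is achieved in polynomial time.** As in [3], the hypothesis concerns each call separately.

We will use the following agnostic booster. It follows the online optimization approach of Brukhim, Chen, Hazan and Moran [6].

**Lemma 2.** *Let a binary problem have Bayes error at most $\nu$, and let $0<\gamma\le1/2$. There is a procedure making $L$ calls on reweightings of this problem such that, if each call has regret at most $1/2-\gamma$, the majority vote has error at most $(\nu+L^{-1/2})/\gamma$.*

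*Proof.* On a given example, let $m_s=1$ if the $s$th classifier is correct, and $m_s=-1$ otherwise. Use the importances $w_1=1$ and $w_{s+1}=w_s-(m_s-2\gamma)/(2\sqrt L)$, clipped to $[0,1]$.

The original Bayes classifier has weighted error at most $\nu$. So $E\,w_s(1-m_s)/2\le\nu+(1/2-\gamma)Ew_s$, that is, $E\,w_s(m_s-2\gamma)\ge-2\nu$.

For any $w\in[0,1]$, since $|m_s-2\gamma|\le2$,
$$(w_{s+1}-w)^2\le(w_s-w)^2-(w_s-w)(m_s-2\gamma)/\sqrt L+1/L .$$
Summing gives $\sum_s(w_s-w)(m_s-2\gamma)\le2\sqrt L$. With $w=I(\sum_sm_s\le0)$, this implies
$$\frac1L\sum_sw_s(m_s-2\gamma)\le-2\gamma w+2/\sqrt L .$$
Taking expectations finishes the proof. ∎

### 5.1 The Algorithm

The sampler isolates a vector by hashing, as in Valiant and Vazirani [20], and then inverts the hash, as in Impagliazzo and Luby [15].

Put $\beta=\eta/12$ and $T=\lceil2r/\beta^2\rceil$. Let $\delta$ be the largest power of $1/2$ such that, with $\xi=8r\delta/\eta$,
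$$12\delta+6\delta/\beta+5T\xi/\beta^2\le\eta/2. \tag{3}$$
Put $J=(2(r+2)T/\delta^4)^2$. The numbers $T$, $1/\delta$ and $J$ are polynomial in $r/\eta$, and $\delta<1/8$.

Attach independent random seeds $\omega_1,\dots,\omega_T$ to each example. In round $t$, classifiers see $x_t=(x,\omega_1,\dots,\omega_{t-1})$. Draw $q^*$ from $k$ as in the level set code, independently of the seeds.

We maintain weights $v_t:\{0,1\}^r\to(0,2]$, determined by $x_t$, whose values are multiples of $\delta2^{-r}$. Initially $v_1\equiv2^{-r}$. Embed $\{0,1\}^r$ in the field with $M=2^r/\delta^2$ elements, and number these elements $0,\dots,M-1$. For an affine map $H(q)=\alpha q+\alpha'$ over this field, define
$$A_t(H)=\{q\in\{0,1\}^r:H(q)<\delta v_t(q)M\}.$$
The thresholds are integers. For uniform $H$, the events $q\in A_t(H)$ are thus pairwise independent, with probabilities $\delta v_t(q)$. To draw $H$ conditioned on $q\in A_t(H)$, choose $\alpha$ and an allowed value of $H(q)$ uniformly.

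Round $t$ has four steps.

1. **Invert.** Draw $H$ conditioned on $q^*\in A_t(H)$. Learn each bit of $q^*$ from $(x_t,H)$ using Lemma 2, with $\gamma=\eta/2$ and $L=\delta^{-2}$. These are the auxiliary calls. Write $F_t(x_t,H)$ for the predicted vector, and define
$$a_t(q)=\Pr_H\big(F_t(x_t,H)=q\mid q\in A_t(H)\big),\qquad\lambda_t(q)=v_t(q)a_t(q).$$
The *sampler* draws a uniform $H$ and emits $F_t(x_t,H)$ if this vector lies in $A_t(H)$. It emits $q$ with probability exactly $\delta\lambda_t(q)$. In particular, $|\lambda_t|\le1/\delta$ always.

2. **Distinguish.** Train $h_t$ on $((x_t,q^*),0)$ with importance 1 and, if the sampler emits $q$, on $((x_t,q),1)$ with importance $1/\delta$. Omit examples whose question is the zero vector. In expectation, these are the examples of Section 4.1.

3. **Estimate.** Use three independent parts of $\omega_t$ as follows.
   - Estimate the $r$ sums $\sum_q\lambda_t(q)q_i$ from $J$ runs of the sampler, and let $f_t$ minimize the estimate. Put $g_t(q)=q_{f_t}-h_t(x_t,q)-\kappa$ for $q\ne0$, and $g_t(0)=0$.
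   - From $J$ further runs, form the unbiased estimate $\hat Z_t$ of $Z_t=\sum_q\lambda_t(q)(1+\beta g_t(q))$.
   - Let $\hat a_t(q)$ be the frequency of $F_t(x_t,H)=q$ in $J$ independent draws of $H$ conditioned on $q\in A_t(H)$. The same random numbers serve for all $q$.

4. **Update.** Let $v_{t+1}(q)$ be
$$\frac{v_t(q)\,\hat a_t(q)\,(1+\beta g_t(q))}{\max\{\hat Z_t,1/2\}},$$
rounded up to a positive multiple of $\delta2^{-r}$ and capped at 2.

To predict, draw the seeds and output $f_t$ for a uniform $t$.

The weights are computed on demand. Once $f_s$ and $\hat Z_s$ are stored for $s<t$, a single pass over the earlier rounds computes $v_t(q)$ for any given $q$. Each round needs polynomially many such values, so the time per example is polynomial.

### 5.2 Analysis

*Proof (of Theorem 3).* Note that $|g_t|\le3/2$.

*The estimates are accurate.* Call round $t$ accurate if the $r$ sums and $Z_t$ are estimated within $\delta$, and $\sum_qv_t(q)|\hat a_t(q)-a_t(q)|\le\delta/2$. In that case, before capping,
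$$|v_{t+1}|\le\frac{\hat Z_t+2\delta}{\max\{\hat Z_t,1/2\}}+\delta\le1+5\delta\le2,$$
so the cap is inactive.

Each of the $r+1$ estimates has mean absolute error at most $2/(\delta\sqrt J)$. If $|v_t|\le2$, then $\sum_q v_t|\hat a_t-a_t|$ has mean at most $1/\sqrt J$. By Markov's inequality, round $t$ is the first inaccurate round with probability at most $2(r+2)/(\delta^2\sqrt J)=\delta^2/T$.

Thus the event $\mathcal G$ that all rounds are accurate has probability at least $1-\delta^2$. On $\mathcal G$ we have $|\lambda_t|\le|v_t|\le1+5\delta$. Off $\mathcal G$ we still have $|\lambda_t|\le1/\delta$. Hence $W_t\le2+6\delta$.

*The real vector is recovered.* When $|v_t|\le2$, pairwise independence shows that the set $A_t(H)$ in step 1 differs from $\{q^*\}$ with probability at most $2\delta$. This set is a function of $(x_t,H)$. So each bit problem has Bayes error at most $2\delta+\delta^2\le3\delta$.

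By Lemma 2 and a union bound over the bits, $E[1-a_t(q^*)]\le4r\delta/\gamma=\xi$. The same holds for $\hat a_t(q^*)$, because $\omega_t$ is independent of $(x_t,q^*)$. Let $\mathcal G'$ be the event that $\mathcal G$ holds and $\hat a_t(q^*)\ge1-\beta^2$ for all $t$. Markov's inequality gives $\Pr(\mathcal G\setminus\mathcal G')\le T\xi/\beta^2$.

*The weights have small online regret.* Put $X_t=g_t(q^*)-\langle\lambda_t,g_t\rangle$. On $\mathcal G$ we have $|\langle\lambda_t,g_t\rangle|\le3$, and therefore
$$\max\{\hat Z_t,1/2\}\le1+6\delta+\beta\langle\lambda_t,g_t\rangle .$$
Using $u-u^2\le\ln(1+u)$ for $|u|\le1/2$, and $\ln(1+u)\le u$, we obtain on $\mathcal G'$
$$\ln v_{t+1}(q^*)-\ln v_t(q^*)\ge\beta X_t-5\beta^2-6\delta .$$
The left sides sum to at most $(r+1)\ln2\le2r$. So the average of the $X_t$ is at most $6\beta+6\delta/\beta$ on $\mathcal G'$. It is at most 5 on the rest of $\mathcal G$, and at most $3/\delta$ off $\mathcal G$. Hence
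$$\frac1T\sum_tE\,X_t\le\frac\eta2+\frac{6\delta}\beta+\frac{5T\xi}{\beta^2}+3\delta .$$

*Conclusion.* Apply Lemma 1 to the level set code, with $\lambda_t$ restricted to nonzero questions. The third term of (2) has expectation $E\,X_t$. The last term is at most $2\delta$ on $\mathcal G$ and at most $1/\delta$ otherwise, so its expectation is at most $3\delta$. By (3),
$$E\,k_{f(x)}-E\,k_y\le2\kappa E\max_ik_i+\frac1T\sum_t(\epsilon_t-\kappa)W_t+\eta-6\delta .$$
For $\kappa=\epsilon$, the average over $t$ is nonpositive. For $\kappa=0$, it is at most $\epsilon(2+6\delta)\le2\epsilon+6\delta$. ∎

## 6 The Structure of Excess-Limiting Reductions

### 6.1 The Easy Direction

The reductions of Section 4 do not turn an easy class into a hard one.

**Proposition 2.** *A cost-sensitive learner with excess cost at most $\epsilon$ over $\Pi$ on every problem yields a binary learner with excess error at most $\epsilon$ over $\{(x,q)\mapsto q_{\pi(x)}:\pi\in\Pi\}$, for $q\in\{0,1\}^r$.*

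*Proof.* Map $((x,q),b)$ to the cost vector $k_i=|q_i-b|$, learn $f$, and return $q_{f(x)}$. The cost of any predictor equals the error rate of its binary version. Shifting costs does not change their differences. ∎

Together with Theorem 2, this shows that the two learning problems are equivalent up to a factor of 2 and the slack.

### 6.2 Lower Bounds

**Theorem 4.** *Consider any reduction as in Section 3.2, with $T\ge1$ calls and $n$ predictions. In each case below, there are a problem with $\max_ik_i=1$, a benchmark $y=\pi(x)$, and classifiers of excess at most $\epsilon$, with the stated property.*

*(a) If $0\le\epsilon\le1/2$, then $E\,k_{f(x)}-E\,k_y=2\epsilon(1-1/r)$.*

*(b) If $0\le\epsilon\le\tau$, then $E\,k_y=0$ and $E\,k_{f(x)}\ge\frac12-2T(\tau-\epsilon)-2ne^{-(r-1)\tau^2}$.*

*(c) If $r\ge3$ and $\epsilon=0$, then $E\,k_y=0$ and $E\,k_{f(x)}\ge2^{-T}/3$.*

In all three constructions, $x=(k,y,U_1,\dots,U_T)$, where the $U_t$ are uniform on $[0,1]$ and independent of each other and of $(k,y)$. The classifiers have the form $h_t(x,q,u)=\phi(q,k,U_t)$. Write $\mu_k(q)=E[q_y\mid k]$.

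**Lemma 3.** *If $|\Pr_U(\phi(q,k,U)=1)-\mu_k(q)|\le\epsilon$ for all $q$ and $k$, then every call of every reduction has excess at most $\epsilon$.*

*Proof (of Lemma 3).* Condition on $k$, on the reduction's coins, and on $U_1,\dots,U_{t-1}$. This fixes the examples of call $t$. It leaves $U_t$ uniform, and leaves $y$ with its law given $k$. So on each example, the error probabilities of $h_t$ and the benchmark differ by at most $\epsilon$. Multiply by the importances, sum, and take expectations. ∎

*Proof (of Theorem 4).* (a) Let $j$ be a uniform label and $k=\mathbf 1-e_j$. Let $y=j$ with probability $2\epsilon$, and otherwise let $y$ be an independent uniform label. Then $\mu_k(q)=(1-2\epsilon)\bar q+2\epsilon q_j$, where $\bar q$ is the mean coordinate of $q$.

The rule $\phi=I(U<(1-2\epsilon)\bar q+\epsilon)$ satisfies Lemma 3 and does not depend on $j$. The reduction therefore has cost $1-1/r$, while the benchmark has cost $(1-2\epsilon)(1-1/r)$.

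(b) As in statistical query lower bounds [16], we answer most questions without reference to the hidden instance. Let $r'=2\lfloor r/2\rfloor$, and let $S$ be a uniformly random half of the first $r'$ labels. Put $k_i=I(i\notin S)$, and let $y$ be uniform on $S$.

Now let $\bar q$ be the mean of the first $r'$ coordinates, and call $q$ *typical* if $|\mu_k(q)-\bar q|\le\tau$. By Hoeffding's inequality [13], the mean of $s$ draws without replacement from a population in $[0,1]$ deviates from its expectation by more than $\tau$ with probability at most $2e^{-2s\tau^2}$. So a fixed $q$ is atypical with probability at most $2e^{-(r-1)\tau^2}$.

Put $d=\tau-\epsilon$. We may assume $d\le1/2$, since otherwise the bound is negative. Let $a(q)$ be $\bar q-d$ clipped to $[0,1-2d]$. The interval $[a(q),a(q)+2d]$ contains $[\bar q-d,\bar q+d]\cap[0,1]$. For typical $q$, its closest point $p$ to $\mu_k(q)$ is therefore within $\epsilon$ of $\mu_k(q)$. Define
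$$\phi=\begin{cases}I\big(U<a(q)\ \text{ or }\ U>1-(p-a(q))\big)&\text{if $q$ is typical,}\\ I\big(U<\mu_k(q)\big)&\text{otherwise.}\end{cases}$$
The two events in the first line are disjoint and have total probability $p$. So Lemma 3 applies.

Run the prediction procedure with the blind answers $I(U_t<a(q))$. Its questions and output are independent of $S$, so its cost is at least $1/2$. The true run is identical unless some $U_t>1-2d$, or some question of the blind run is atypical. These events have total probability at most $2Td+2ne^{-(r-1)\tau^2}$.

(c) Let $j$ be uniform on $\{1,2,3\}$. The other two of these labels cost 0, all remaining labels cost 1, and $y$ is uniform on the two labels of cost 0.

Let $a(q)$ be half the median of $q_1,q_2,q_3$. The sum of any two of three numbers, minus the median of the three, lies between their minimum and maximum. Hence $0\le\mu_k(q)-a(q)\le1/2$. Put
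$$\phi=I\big(U<a(q)\ \text{ or }\ U>1-(\mu_k(q)-a(q))\big).$$
This has mean exactly $\mu_k(q)$. With probability $2^{-T}$, all $U_t\le1/2$. On that event the output is independent of $j$, so its expected cost is at least $1/3$. ∎

Part (a) completes the proof of Theorem 1. At $\epsilon=1/2$, its benchmark is Bayes optimal and its classifiers have error rate $1/2$. So no constant below 2 is possible for ordinary regret either. Part (c) shows that the slack cannot be removed for arbitrary benchmarks. Part (b) gives the following.

**Corollary 1.** *There is an absolute constant $c$ such that, for $0<\eta\le1/4$ and $n\ge(r/\eta)^c$, the best ratio achievable with slack $\eta$ and $n$ predictions is $\Theta(1+\sqrt{r/\log n})$. Any finite ratio requires $\Omega(\sqrt{r/\log n})$ calls.*

*Proof.* For the upper bound, use the block code with $\kappa=0$ and $B=\min\{r,\lfloor\frac12\log_2n\rfloor\}$. For large enough $c$, we have $B\ge\log_2r$, and the $O(2^Br^3/\eta^2)$ predictions fit within $n$.

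For the lower bounds, put $\tau=\sqrt{\ln(16n)/(r-1)}$ and let $C$ be the ratio. Part (b) with $\epsilon=\tau$ gives $3/8\le C\tau+1/4$. Part (a) with $\epsilon=1/2$ gives $C\ge1/2$. Part (b) with $\epsilon=0$ gives $3/8-2T\tau\le1/4$. ∎

Weighted all-pairs and the filter tree use $O(\log r)$ rounds and polynomially many predictions. Part (b), with $\epsilon=0$ and $\tau=\sqrt{\ln(rn)/(r-1)}$, shows that they can have cost $1/2-o(1)$ against a benchmark of cost zero. This holds however the benchmark's label is converted into binary answers.

## 7 Concluding Remarks

Binary excess error $\epsilon$ costs at most $2\epsilon$ times the expected largest cost, up to an arbitrarily small slack. This holds against any benchmark, and the constant is optimal. Polynomial time raises the optimal ratio to $\Theta(\sqrt{r/\log r})$ for arbitrary benchmarks, but leaves it at 2 for ordinary regret.

Three questions remain.

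1. (calls) Our reductions in Section 4 use $O(r/\eta^2)$ calls, while the lower bounds give only $\Omega(\sqrt{r/\log n}+\log(1/\eta))$. What is the right number?
2. (averaging) Theorem 3 assumes a bound on the regret of each auxiliary call. Is ratio 2 possible in polynomial time when only the weighted average regret is bounded?
3. (practice) The polynomial in Theorem 3 has high degree, and we have run no experiments. We do not know how these reductions perform with common binary learners.
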